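\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Rates of Type Discretization for Incomplete-information\\ Aggregative Games with Smooth Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately $N$ discrete types per player can represent a Bayesian Nash equilibrium (BNE) of a continuous-type aggregative game. Costs are convex with Lipschitz gradients in an $m$-dimensional action, and Lipschitz in the type. The prior has a positive Lipschitz density, and deviations are evaluated type by type. For scalar types, the known error bound is of order $1/N$. We prove that this order is optimal in the worst case when the types are grouped into intervals and, for $m\geq2$, however they are grouped. If the gradient is also Lipschitz in the type, then a game-dependent grouping does better, and the optimal worst-case error is of exact order $N^{-2^m/(2^m-1)}$. We also find the optimal rates for types of any dimension. The general upper bound is an existence result. For independent types and costs coupled bilinearly to the realized average action, it is attained by a local compression of any sufficiently accurate equilibrium.

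\medskip\noindent\textbf{Keywords}: aggregative games, Bayesian games, type discretization, lower bounds
\end{abstract}

\section{Introduction}

Aggregative games, in which a player's cost depends on its own action and on an average of all actions, are a standard setting for distributed equilibrium seeking \cite{KNS}. When the players have private continuous types \cite{MW}, their strategies are functions, and a finite description is needed before they can be stored or exchanged. The usual remedy is to group the types into $N$ cells and to play one action on each cell.

Approximation schemes for continuous-type games were studied in \cite{GXZ,HZ}. Error bounds were given for subnetwork zero-sum games in \cite{ZCH} and for auctions in \cite{BFO}. For aggregative games, Zhang, Chen and Qin \cite{ZCQ} considered scalar types, actions in a convex subset of $\mathbb R^m$, and strictly convex costs that are Lipschitz in the type. Their Theorem 1 states that the equilibrium on a grid of $N$ types is an $\epsilon$-Bayesian Nash equilibrium ($\epsilon$-BNE), with $\epsilon$ of the order of the grid spacing. This is at best $1/N$, and no lower bound is given there.

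Related questions have been answered for a single decision maker. Giesen, Jaggi and Laue \cite{GJL} showed that the approximate solution path of a parameterized convex problem needs order $1/\epsilon$ parameter intervals in the worst case. Better bounds are known under concave dependence on the parameter \cite{GLMS} or uniform convexity of the loss \cite{NLFST}. Bergemann, Yeh and Zhang \cite{BYZ} obtained a loss of order $N^{-2/d}$ for menus of $N$ items when types and goods are both $d$-dimensional. Ignoring the types altogether, the nets of Dudley \cite{Dudley} and of Bronshteyn and Ivanov \cite{BI} give $N^{-2/m}$.

The setting of \cite{ZCQ} has neither concavity in the type nor a modulus of convexity in the action, and the actions may have more dimensions than the types. There these methods give nothing better than $1/N$ once $m\geq2$. We determine the best possible rate, assuming throughout smooth convex costs and a positive Lipschitz prior (Assumption \ref{a1}). Our contributions are the following.

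\begin{itemize}
\item For scalar types and gradients that are Lipschitz in the type, we prove that the optimal worst-case error is of order
\[
N^{-2^m/(2^m-1)},\qquad\text{that is, } N^{-2},\ N^{-4/3},\ N^{-8/7},\dots\ \text{ for } m=1,2,3,\dots
\]
Thus $1/N$ can be beaten in every fixed dimension, by cells that depend on the game. For $d$-dimensional types and $m\geq d$, the order is $N^{-1/e_m}$ with $e_m=d-\frac d2(\frac{d}{d+1})^{m-d}$. The bounds match up to constants (Theorems \ref{upper} and \ref{lower}).

\item We identify three situations in which the order $1/N$ for scalar types cannot be improved. The first is when only the cost, and not its gradient, is Lipschitz in the type and $m\geq2$. The second is when the cells are intervals. The third is when a player chooses its cells without knowing the other players' data; for the conditional aggregate of \cite{ZCQ} we prove this for $m\geq2$ (Theorems \ref{lower} and \ref{restricted}).

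\item For independent types and bilinear coupling to the realized average, we show that the improved rate needs no extra communication. Each player can compress its part of an approximate equilibrium on its own (Theorem \ref{local}).
\end{itemize}

Section \ref{s2} collects the tools, and Section \ref{s3} states the problem. Section \ref{s4} constructs the discretization, and Section \ref{s5} proves the lower bounds. Section \ref{s6} treats local compression, and Section \ref{s7} concludes.

\section{Preliminaries}\label{s2}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $x^{(j)}$ for the $j$-th coordinate of $x$, $\mu$ for Lebesgue measure, and $\Delta_N$ for the probability simplex in $\mathbb R^N$. The letters $C,c$ denote positive constants that depend only on the parameters $m,d,L$ of Section \ref{s3} and may change from line to line. A $\tau$-net of a set is a subset that comes within distance $\tau$ of each of its points. For $\tau\leq1$, a fixed $k$-dimensional cube has a $\tau$-net with $O(\tau^{-k})$ points. An $\eta$-minimizer of $u$ on $F$ is a point $y\in F$ with $u(y)\leq\min_Fu+\eta$.

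\subsection{Convex analysis}
If $y=\Pi_F(\xi)$ is the projection of $\xi$ onto a closed convex set $F$, then
\begin{equation}\label{proj}
\langle \xi-y,x-y\rangle\leq0\qquad\text{for all }x\in F.
\end{equation}
If $\nabla u$ is $\Lambda$-Lipschitz on a convex set, then on that set
\begin{equation}\label{descent}
u(y)\leq u(x)+\langle\nabla u(x),y-x\rangle+\tfrac\Lambda2\|y-x\|^2 .
\end{equation}
By Carath\'eodory's theorem, every point of the convex hull of $Z\subseteq\mathbb R^k$ is a convex combination of $k+1$ points of $Z$. By Kakutani's theorem, a correspondence from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point if its graph is closed and its values are nonempty and convex. The minimizers of a convex function over a fixed nonempty compact convex set have these properties whenever the function is jointly continuous in its argument and its parameters.

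\section{Problem Formulation}\label{s3}

There are $n\geq2$ players. Player $i$ has a type $\theta_i\in\Theta=[0,1]^d$, an action set $X_i\subseteq[0,1]^m$, and a cost $f_i(x,\tilde x,\theta_i)$, where $\tilde x$ is the aggregate. The case of \cite{ZCQ} is $d=1$. The types have a joint density $p$, with marginals $p_i(\theta_i)$ and conditionals $p_i(\theta_{-i}|\theta_i)$. A strategy is a measurable map $\sigma_i:\Theta\to X_i$.

Given a profile $\sigma$, the expected cost of action $x$ to player $i$ of type $t$ is
\[
U_i(x,t;\sigma)=\int_{\Theta^{n-1}} g_i\big(x,a_i^\sigma(t,\theta_{-i}),t\big)\,p_i(\theta_{-i}|t)\,d\theta_{-i}.
\]
Two expressions for this cost appear in \cite{ZCQ}, and we treat the two corresponding models together.
\begin{itemize}
\item[(R)] \emph{Realized aggregate.} Here $a_i^\sigma=\frac1n\sum_{j\neq i}\sigma_j(\theta_j)$ and $g_i(x,a,t)=f_i(x,a+x/n,t)$. This is an ordinary Bayesian game.
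\item[(C)] \emph{Conditional aggregate.} Here $g_i=f_i$ and $a_i^\sigma=\bar\sigma(\tilde\theta)$, where $\tilde\theta=\frac1n\sum_j\theta_j$ and $\bar\sigma(s)=\mathbb E[\frac1n\sum_j\sigma_j(\theta_j)\mid\tilde\theta=s]$.
\end{itemize}
All statements apply to both models unless one is named.

\begin{definition}
The regret of type $t$ of player $i$ is
\[
r_i(t;\sigma)=U_i(\sigma_i(t),t;\sigma)-\min_{x\in X_i}U_i(x,t;\sigma).
\]
Let $R(\sigma)=\max_i\int_\Theta r_i(t;\sigma)p_i(t)\,dt$. The profile $\sigma$ is an $\epsilon$-BNE if $R(\sigma)\leq\epsilon$.
\end{definition}

In model (R) this is the usual ex ante notion. In model (C), deviations are made by single types and so leave $\bar\sigma$ unchanged. Our upper bounds for (C) do not cover deviations of a whole strategy that also move $\bar\sigma$.

\begin{assumption}\label{a1}
There is $L\geq1$ such that, for each $i\in[n]$,
\begin{enumerate}
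\item[(i)] $X_i$ is nonempty, convex and compact;
\item[(ii)] $p$ is positive and continuous, and $p_i(\theta_{-i}|\theta_i)$ is at most $L$ and $L$-Lipschitz on $\Theta^n$;
\item[(iii)] $g_i(x,a,t)$ is continuous on $[0,1]^m\times[0,1]^m\times\Theta$, $|g_i|\leq L$, and $g_i$ is $L$-Lipschitz in $t$;
\item[(iv)] $g_i$ is convex and differentiable in $x$, $\|\nabla_xg_i\|\leq L$, and $\nabla_xg_i$ is $L$-Lipschitz in $x$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a2}
For each $i\in[n]$, the gradient $\nabla_xg_i$ is $L$-Lipschitz in $t$.
\end{assumption}

Assumption \ref{a1} is a quantitative counterpart of the hypotheses in \cite{ZCQ}, whose error analysis also uses a Lipschitz density. In model (R), convexity includes the player's own effect on the average. Assumption \ref{a2} follows from Assumption \ref{a1}(iii), with a larger $L$, whenever $g_i$ is a polynomial of bounded degree in $x$, because all norms on such polynomials are equivalent.

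\begin{definition}
A profile is \emph{$N$-valued} if each $\sigma_i$ takes at most $N$ values. An \emph{$N$-type discretization} gives each player a partition of $\Theta$ into measurable, possibly empty, cells $A_{i1},\dots,A_{iN}$. An equilibrium of the discretized model (DBNE) is a profile $\sigma$ that takes a constant value $z_{ik}$ on each $A_{ik}$, with
\begin{equation}\label{dbne}
z_{ik}\in\argmin_{x\in X_i}\int_{A_{ik}}U_i(x,t;\sigma)p_i(t)\,dt.
\end{equation}
\end{definition}

In \eqref{dbne} the cost is averaged over the cell, whereas \cite{ZCQ} evaluates it at a representative type. Both produce $N$-valued profiles, so our lower bounds cover both.

\begin{problem}
Let $\mathcal E_1(N)$ be the supremum, over games satisfying Assumption \ref{a1} with given $n,m,d,L$, of $\inf\{R(\sigma):\sigma\text{ is $N$-valued}\}$. Define $\mathcal E_2(N)$ likewise for games satisfying Assumptions \ref{a1} and \ref{a2}. Determine the orders of $\mathcal E_1(N)$ and $\mathcal E_2(N)$.
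\end{problem}

The answer involves the exponents
\[
e_k=\frac k2\quad(1\leq k\leq d),\qquad e_k=d-\frac d2\Big(\frac d{d+1}\Big)^{k-d}\quad(k>d).
\]
They increase with $k$, equal $1-2^{-k}$ when $d=1$, and satisfy
\begin{equation}\label{rec}
(d+1)e_k=d(1+e_{k-1})\qquad(k>d).
\end{equation}
Theorems \ref{upper} and \ref{lower} together show that
\[
\mathcal E_1(N)\asymp N^{-1/\min\{m/2,\,d\}},\qquad \mathcal E_2(N)\asymp N^{-1/e_m},
\]
with constants depending only on $m,d,L$. The two orders differ exactly when $m>d$.

\section{Discretization}\label{s4}

In this section, we construct short lists of actions that contain an approximate best response for every type, and then turn the lists into an equilibrium. We first record the regularity of the expected costs. Put $\Lambda=5\sqrt d\,L^2$.

\begin{lemma}\label{reg}
Under Assumption \ref{a1}, for every profile $\sigma$ the function $u(x,t)=U_i(x,t;\sigma)$ has the following properties:
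\begin{enumerate}
\item[(P1)] $u$ is convex in $x$, $\|\nabla_xu\|\leq\Lambda$, and $\nabla_xu$ is $\Lambda$-Lipschitz in $x$;
\item[(P2)] $u$ is $\Lambda$-Lipschitz in $t$.
\end{enumerate}
If Assumption \ref{a2} also holds, then
\begin{enumerate}
\item[(P3)] $\nabla_xu$ is $\Lambda$-Lipschitz in $t$.
\end{enumerate}
Moreover, under Assumption \ref{a1}, $U_i(x,t;\sigma)$ is jointly continuous when profiles carry the $L^1$ topology.
\end{lemma}

\begin{proof}
(P1) follows by integration. For (P2) and (P3), we write
\[
u(x,t)=\int g_i(x,a(\omega),t)\,q(\omega|t)\,d\omega
\]
with $a$ independent of $t$. In model (R), take $\omega=\theta_{-i}$ and $q=p_i$. In model (C), fix $j\neq i$ and replace the variable $\theta_j$ by $\theta_j+t$. Then $q(\cdot|t)$ is a translate of $p_i(\cdot|t)$, extended by zero.

In either case, $q(\cdot|t)$ and $q(\cdot|t')$ are supported on unit cubes whose symmetric difference has volume at most $2\sqrt d\,\|t-t'\|$. On the intersection they differ by at most $\sqrt2L\|t-t'\|$. Hence their $L^1$ distance is at most $4\sqrt d\,L\|t-t'\|$, and
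\[
|u(x,t)-u(x,t')|\leq (L+4\sqrt d\,L^2)\|t-t'\|.
\]
The same computation for $\nabla_xg_i$ gives (P3).

Let $\sigma^l\to\sigma$ in $L^1$. For each $t$, we have $a_i^{\sigma^l}\to a_i^\sigma$ in probability under $p_i(\cdot|t)$. This is immediate in model (R). In model (C), conditional expectation is an $L^1$ contraction, and the law of $\tilde\theta$ given $\theta_i=t$ is absolutely continuous with respect to the law of $\tilde\theta$, since $n\geq2$ and $p>0$. Bounded convergence gives $U_i(x,t;\sigma^l)\to U_i(x,t;\sigma)$. By (P1) and (P2), the convergence is uniform in $(x,t)$.
\end{proof}

A grid of types supplies actions by letting each grid type choose a best response. We also allow a type to respond with some coordinates of its action frozen.

\begin{definition}
Let $X\subseteq[0,1]^m$ be compact and convex. A \emph{$k$-slice} of $X$ is a nonempty set obtained from $X$ by fixing the values of $m-k$ coordinates. A \emph{probe} on a slice $F$ is a pair $(s,F')$, where $s\in\Theta$ and $F'\subseteq F$ is nonempty, compact and convex. An \emph{answer} of a function $u$ to this probe is any minimizer of $u(\cdot,s)$ on $F'$.

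A finite list of probes is \emph{$\eta$-complete} on $F$ for a class of functions if the following holds. For every $u$ in the class, every choice of answers and every $t\in\Theta$, one of the answers is an $\eta$-minimizer of $u(\cdot,t)$ on $F$.
\end{definition}

The list is chosen before $u$, which will allow a fixed-point argument. The next lemma is the projection construction of \cite{Dudley,BI}, stated for functions.

\begin{lemma}\label{net}
Let $F$ be a $k$-slice and $0<\delta\leq1$. There is a list of at most $C\delta^{-k/2}$ probes that is $\Lambda\delta$-complete on $F$ for the functions satisfying (P1).
\end{lemma}

\begin{proof}
Work in the $k$ free coordinates. For each point $\xi$ of a $\sqrt\delta$-net of $[-1,2]^k$, take the probe $(0,\{\Pi_F(\xi)\})$.

Let $x$ minimize $u(\cdot,t)$ on $F$, and put $v=-\nabla_xu(x,t)/\Lambda$. Since $x+v\in[-1,2]^k$, the net contains a point $\xi=x+v+\zeta$ with $\|\zeta\|\leq\sqrt\delta$. For $y=\Pi_F(\xi)$, inequality \eqref{proj} gives
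\[
\|x-y\|^2+\langle v,x-y\rangle\leq\sqrt\delta\,\|x-y\|\leq\tfrac12\delta+\tfrac12\|x-y\|^2 .
\]
By \eqref{descent}, $u(y,t)-u(x,t)\leq\Lambda\big(\langle v,x-y\rangle+\frac12\|x-y\|^2\big)\leq\Lambda\delta/2$.
\end{proof}

The improvement comes from a dichotomy for the set of approximate best responses of a type. If this set is wide, it meets one of a few lower-dimensional slices. If it is narrow, it contains the best responses of all types in a large neighborhood.

\begin{lemma}\label{slice}
Let $F$ be a $k$-slice, $1\leq k\leq m$, and let $0<\delta\leq1$. There is a list of at most $C\delta^{-e_k}$ probes that is $k\Lambda\delta$-complete on $F$ for the functions satisfying (P1) and (P3).
\end{lemma}

\begin{proof}
For $k\leq d$, use Lemma \ref{net}. For $k>d$ we argue by induction. Put
\[
\ell=\delta^{\,e_k-e_{k-1}},\qquad \tau=\frac{\delta}{2\sqrt m\,\ell}.
\]
By \eqref{rec}, $(\ell/\delta)^d=\delta^{-e_k}$, and $\ell,\tau\leq1$. The list consists of
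\begin{enumerate}
\item[(a)] the probes $(s,F)$, for $s$ in a $\tau$-net of $\Theta$;
\item[(b)] the lists of all nonempty slices $F\cap\{x^{(j)}=l\ell\}$, where $j$ is a free coordinate and $l\in\mathbb Z$.
\end{enumerate}
Its length is at most
\[
C(\ell/\delta)^d+k(1+1/\ell)\,C\delta^{-e_{k-1}}\leq C\delta^{-e_k}.
\]
Fix $u$ and $t$. Let $x^*$ minimize $u(\cdot,t)$ on $F$, and consider the compact convex set
\[
K=\{x\in F:\ u(x,t)\leq u(x^*,t)+\Lambda\delta\}.
\]

Suppose first that some free coordinate ranges on $K$ over an interval of length at least $\ell$. Then $K$ meets one of the slices in (b), so the minimum of $u(\cdot,t)$ on that slice is at most $u(x^*,t)+\Lambda\delta$. By induction, some answer is within $(k-1)\Lambda\delta$ of this minimum. It is therefore a $k\Lambda\delta$-minimizer on $F$.

Otherwise, $K$ has diameter at most $\sqrt m\,\ell$. Take $s$ in the net with $\|s-t\|\leq\tau$, and let $y$ be the answer to $(s,F)$. We claim that $y\in K$. If not, the segment from $x^*$ to $y$ contains a point $x'$ with $u(x',t)=u(x^*,t)+\Lambda\delta$, so $x'\in K$. Since $u(\cdot,s)$ is convex and $u(y,s)\leq u(x^*,s)$, we have $u(x',s)\leq u(x^*,s)$. By (P3), the function $u(\cdot,t)-u(\cdot,s)$ is $\Lambda\tau$-Lipschitz. Hence
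\[
\Lambda\delta\leq\big[u(x',t)-u(x^*,t)\big]-\big[u(x',s)-u(x^*,s)\big]\leq\Lambda\tau\sqrt m\,\ell=\frac{\Lambda\delta}2,
\]
a contradiction. Thus $y$ is a $\Lambda\delta$-minimizer.
\end{proof}

We now assign each type to the answer it prefers, and let the answers, the cells and the actions adjust simultaneously. Assigning types to actions and optimizing actions on cells follows the Lloyd--Max idea from quantization, as in \cite{BYZ}. Splitting small cubes in place of randomizing is an elementary form of purification \cite{MW}.

\begin{theorem}\label{upper}
Let Assumption \ref{a1} hold. Put $e=e_m$ if Assumption \ref{a2} also holds, and $e=\min\{m/2,d\}$ otherwise. For every $N\geq1$:
\begin{enumerate}
\item[(a)] there is an $N$-valued profile $\sigma$ with $r_i(t;\sigma)\leq CN^{-1/e}$ for all $i$ and all $t$;
\item[(b)] there is an $N$-type discretization, whose cells are finite unions of boxes, that has a DBNE which is a $CN^{-1/e}$-BNE of the original game.
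\end{enumerate}
\end{theorem}

\begin{proof}
Firstly, each $X_i$ has a list of $N$ probes $(s_{ik},F_{ik})$ that is $\eta$-complete for all the functions $U_i(\cdot,\cdot\,;\sigma)$, with $\eta=CN^{-1/e}$. Under Assumption \ref{a2}, this follows from Lemmas \ref{reg} and \ref{slice}. Otherwise, use the better of Lemma \ref{net} and the list of probes $(s,X_i)$ with $s$ in a $\delta$-net of $\Theta$, which is $2\Lambda\delta$-complete by (P2). Short lists are padded by repetition. If $N$ is too small to allow $\delta\leq1$, any list will do, since regrets never exceed $2L$.

Secondly, we parameterize the cells. Partition $\Theta$ into congruent cubes $Q$ of diameter at most $\eta$, with centers $t_Q$. Given $w_{iQ}\in\Delta_N$, cut $Q$ along its first coordinate into consecutive boxes with volume fractions $w_{iQ1},\dots,w_{iQN}$. Boxes of fraction zero are taken to be empty. Let $A_{ik}(w)$ be the union over $Q$ of the $k$-th boxes. For $z\in\prod_iX_i^N$, let $\sigma(z,w)$ play $z_{ik}$ on $A_{ik}(w)$. The map $(z,w)\mapsto\sigma(z,w)$ is continuous into $L^1$.

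Thirdly, consider the compact convex set of triples $(y,z,w)$, with $y,z\in\prod_iX_i^N$. Write $\sigma=\sigma(z,w)$, and map $(y,z,w)$ to the set of all $(y',z',w')$ such that
\[
y'_{ik}\in\argmin_{x\in F_{ik}}U_i(x,s_{ik};\sigma),\qquad
w'_{iQ}\in\argmin_{v\in\Delta_N}\sum_{k=1}^Nv_kU_i(y_{ik},t_Q;\sigma),
\]
and
\[
z'=y\quad\text{for (a)},\qquad z'_{ik}\in\argmin_{x\in X_i}\int_{A_{ik}(w)}U_i(x,t;\sigma)p_i(t)\,dt\quad\text{for (b)}.
\]
Each objective is convex in its argument and, by Lemma \ref{reg}, jointly continuous. Kakutani's theorem gives a fixed point.

At the fixed point, the $y_{ik}$ are answers of $U_i(\cdot,\cdot\,;\sigma)$ to the probes. Let $t\in A_{ik}(w)\cap Q$. Then $w_{iQk}>0$, so $y_{ik}$ is a best answer for the type $t_Q$, and hence an $\eta$-minimizer for it. By (P2),
\[
U_i(y_{ik},t;\sigma)\leq\min_{x\in X_i}U_i(x,t;\sigma)+(1+2\Lambda)\eta .
\]
This proves (a), where $z=y$. In (b), $\sigma$ is a DBNE by construction. The integrated cost of $z_{ik}$ on its cell is at most that of $y_{ik}$, and summing over the cells gives $R(\sigma)\leq(1+2\Lambda)\eta$.
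\end{proof}

\begin{remark}\label{grid}
For comparison, partition $\Theta$ into $\lfloor N^{1/d}\rfloor^d$ equal cubes. A DBNE exists by Kakutani's theorem, and every DBNE is a $CN^{-1/d}$-BNE. Indeed, $z_{ik}$ does at least as well on its cell as a best response of the center, to which (P2) applies. Theorem \ref{upper}(b) concerns one DBNE, and makes no claim about others when the DBNE is not unique.
\end{remark}

\section{Lower bounds}\label{s5}

In this section, we show that both rates in Theorem \ref{upper} are optimal, and that the gain over a uniform grid disappears when the cells are restricted. All examples have independent uniform types and strictly convex $g_i$.

Let $\phi(s)=\sqrt{1+s^2}-1$. Then $0\leq\phi(s)\leq|s|$, $|\phi'|\leq1$, $0<\phi''\leq1$, and $\phi(s)>1/9$ for $|s|\geq1/2$. Let $\tri(s)=\dist(s,2\mathbb Z)\in[0,1]$. On an interval $J$ of length $1$, the function $\tri$ has at most two linear pieces, with slopes $\pm1$. Thus, for all $x\in\mathbb R$ and $b\geq1$,
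\begin{equation}\label{two}
\{s\in J:|\tri(s)-x|<1/(2b)\}\ \text{ is covered by two intervals of length }1/b.
\end{equation}

\begin{theorem}\label{lower}
For all $n\geq2$ and $m,d,N,L\geq1$:
\begin{enumerate}
\item[(a)] some game satisfying Assumptions \ref{a1} and \ref{a2} has $R(\sigma)\geq cN^{-1/e_m}$ for every $N$-valued profile $\sigma$;
\item[(b)] some game satisfying Assumption \ref{a1} has $R(\sigma)\geq cN^{-1/\min\{m/2,d\}}$ for every $N$-valued profile $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we construct $\delta\in(0,1]$ and a function $H(x,t)\geq0$, convex in $x\in[0,1]^m$, with $\min_xH(x,t)=0$ and the following property:
\begin{equation}\label{miss}
\text{for any $N$ actions $x_1,\dots,x_N$,}\qquad \mu\{t:\ \min_kH(x_k,t)\geq\delta/9\}\geq1/4 .
\end{equation}
Give every player the action set $[0,1]^m$ and the cost
\[
f_i(x,\tilde x,t)=c_0\Big(H(x,t)+\frac{\delta\|x\|^2}{100m}\Big).
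\]
The bounds on $H$ required by the relevant assumptions will depend only on $m,d$. So a small $c_0=c_0(m,d)$ makes those assumptions hold for every $L\geq1$. By \eqref{miss}, every $N$-valued profile has $R(\sigma)\geq c_0\delta(\frac1{36}-\frac1{100})$.

(a) We may assume $m\geq d$. Otherwise, ignore the last $d-m$ coordinates of the type, which leaves $e_m=m/2$ unchanged. For an integer $q\geq2$, put
\[
b_1=\dots=b_d=q^{(d+1)^{m-d}},\qquad b_j=b_{j-1}^{d/(d+1)}\ \ (d<j\leq m),\qquad \delta=b_1^{-2},\qquad \tau_j=\delta b_j .
\]
All $b_j$ and $1/\tau_j$ are positive integer powers of $q$, so the partitions of $\Theta$ into cubes of side $\tau_j$ are nested.

We define labels $\gamma_j:\Theta\to\{0,\dots,b_j-1\}$, constant on the cubes of side $\tau_j$. For $j\leq d$ we have $\tau_j=1/b_j$, and $\gamma_j$ records the position of the cube along the $j$-th axis. For $j>d$, each cube of side $\tau_{j-1}$ contains $(b_{j-1}/b_j)^d=b_j$ cubes of side $\tau_j$, and $\gamma_j$ enumerates them. Therefore the vector $(\gamma_1,\dots,\gamma_m)$ takes distinct values on the
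\[
M=\tau_m^{-d}=\delta^{-e_m}
\]
finest cubes. Choose the least $q\geq2$ with $M\geq4N$. Since $M$ is a fixed power of $q$, we have $M\leq CN$ and $\delta\geq cN^{-1/e_m}$.

Define
\[
\psi_j(t)=\min\Big\{1,\ \frac{4md}{\tau_j}\min_{l\in[d]}\dist(t^{(l)},\tau_j\mathbb Z)\Big\},\qquad
H(x,t)=\delta\sum_{j=1}^m\psi_j(t)\,\phi\big(b_jx^{(j)}-\gamma_j(t)\big).
\]
This function is convex in $x$ and vanishes when $x^{(j)}=\gamma_j(t)/b_j$ for all $j$. The $j$-th summand and its $x$-gradient are bounded by $\delta b_j\leq1$, and its $x$-Hessian by $\delta b_j^2\leq1$. On each cube of side $\tau_j$, the summand and its gradient are Lipschitz in $t$ with constant $\delta b_j\cdot4md/\tau_j=4md$. Both vanish on the boundary of the cube, so the same constant works on all of $\Theta$. These are the bounds required by Assumptions \ref{a1} and \ref{a2}.

An action $x$ satisfies $|b_jx^{(j)}-\gamma_j|<1/2$ for all $j$ on at most one finest cube. For $N$ actions, these cubes have total measure at most $1/4$. Also $\mu\{\psi_j<1\}\leq1/(2m)$ for each $j$. The remaining types have measure at least $1/4$, and there all $N$ actions have $H\geq\delta/9$. This proves \eqref{miss}.

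(b) Put $k=\min\{m,2d\}$. Let $b$ be the least integer with $b^k\geq2^{d+2}N$ and $b\geq1$, and put $\delta=b^{-2}\geq cN^{-2/k}$. Define
\[
\gamma_{2l-1}(t)=b\,t^{(l)},\qquad \gamma_{2l}(t)=b\tri(b\,t^{(l)}),\qquad H(x,t)=\delta\sum_{j=1}^k\phi\big(bx^{(j)}-\gamma_j(t)\big).
\]
Each $\gamma_j$ takes values in $[0,b]$ and is $b^2$-Lipschitz. Hence $\min_xH=0$ and each summand is $1$-Lipschitz in $t$. The summand, its $x$-gradient and its $x$-Hessian are bounded by $1$. These are the bounds required by Assumption \ref{a1}.

Fix $x$ and consider the conditions $|bx^{(j)}-\gamma_j(t)|<1/2$ for $j\in[k]$. The condition with $j=2l-1$ confines $t^{(l)}$ to an interval of length $1/b$. If $2l\leq k$, then by \eqref{two} the next condition confines it to a set of measure at most $2/b^2$. So all $k$ conditions hold on a set of measure at most $2^db^{-k}\leq1/(4N)$. Outside this set $H(x,t)\geq\delta/9$, and \eqref{miss} follows.
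\end{proof}

These costs do not involve the aggregate. Theorem \ref{lower} therefore holds however the aggregate, or a deviation's effect on it, is defined. Together with Theorem \ref{upper}, it shows that strategic interaction and correlation do not change the worst-case order.

\begin{remark}
For $d=1$, quadratic costs already attain the bound in (a). With the same $b_j=q^{2^{m-j}}$ and $\delta=q^{-2^m}$, put $B_1=1$, $B_{j+1}=b_jB_j$, and
\[
H(x,t)=\delta\sum_{j=1}^mb_j^2\big(x^{(j)}-\tri(B_jt)\big)^2 .
\]
Since $\delta b_j^2B_j=1$, a constant multiple of $H$ satisfies both assumptions. By $m$ applications of \eqref{two}, the types with $H(x,t)<\delta/4$ lie in $2^m$ intervals of length $1/B_{m+1}=\delta^{e_m}$. For the least $q\geq2$ with $2^{m+1}N\delta^{e_m}\leq1$, every $N$-valued strategy thus has expected regret at least $\delta/8$ for the cost $H$.
\end{remark}

\begin{remark}
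For $m\geq d$, a single game with convex costs attains the exponent in (a) for all $N$. Let $H_l$ be the function constructed in the proof of (a) for $N=2^l$, which vanishes on the boundary of $\Theta$. Take disjoint cubes $t_l+\rho_l\Theta\subseteq\Theta$ with $\rho_l=1/(2l^2)$. Use the cost $c\rho_lH_l(x,(t-t_l)/\rho_l)$ on the $l$-th cube, and $0$ elsewhere. The scaling preserves the Lipschitz bounds. Applying \eqref{miss} with $l=\lceil\log_2N\rceil$ gives $R(\sigma)\geq cN^{-1/e_m}(\log N)^{-2d-2}$ for every $N\geq2$ and every $N$-valued $\sigma$.
\end{remark}

The cells in Theorem \ref{upper} may be disconnected, and they depend on the whole game. The next theorem shows that neither feature can be removed. Its bound matches the uniform grid of Remark \ref{grid}.

\begin{theorem}\label{restricted}
Let $d=1$, $n\geq2$ and $m,N\geq1$. The following hold among games satisfying Assumptions \ref{a1} and \ref{a2}.
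\begin{enumerate}
\item[(a)] There is a game in which $R(\sigma)\geq c/N$ whenever $\sigma_1$ is constant on each of $N$ intervals that partition $\Theta$.
\item[(b)] Suppose that $m\geq2$ or that the model is (R). There are a cost and an action set for player $1$ with the following property. For every partition of $\Theta$ into $N$ measurable cells, the other players' data can be chosen so that $R(\sigma)\geq c/N$ whenever $\sigma_1$ is constant on these cells.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K=8N$, $h_\kappa(t)=\cos(\pi\kappa t)$ for $\kappa\in[K]$, and $X_1=[0,1]\times\{0\}^{m-1}$. For cells $A_1,\dots,A_N$, let $S_\kappa=\sum_k|\int_{A_k}h_\kappa|$. Suppose that, for every $\sigma$,
\begin{equation}\label{cos}
U_1(x,t;\sigma)=\frac{c_0}{K}\Big(x^{(1)}h_\kappa(t)+\frac{\|x\|^2}{100}\Big).
\end{equation}
Since $\int h_\kappa=0$, a strategy that is constant on the cells has $\int\sigma_1^{(1)}h_\kappa\geq-S_\kappa/2$. Playing $1$ where $h_\kappa<0$ and $0$ elsewhere gives $-1/\pi$. Hence, if $S_\kappa\leq1/4$,
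\[
R(\sigma)\geq\frac{c_0}{K}\Big(\frac1\pi-\frac18-\frac1{100}\Big)\geq\frac{c_0}{48N}.
\]
In both parts, $c_0$ is a small constant and the other players have the cost $c_0\|x\|^2$.

(a) Take $g_1$ to be the right side of \eqref{cos} with $\kappa=K$, and $X_j=X_1$ for all $j$. The integral of $h_K$ over an interval has absolute value at most $2/(\pi K)$, so $S_K\leq1/4$.

(b) Take
\[
g_1(x,a,t)=\frac{c_0}{K}\Big(x^{(1)}\cos\big(2\pi Ka^{(m)}t\big)+\frac{\|x\|^2}{100}\Big).
\]
This function and its $x$-gradient are $2\pi c_0$-Lipschitz in $t$, and also in $a$. By Bessel's inequality, $\sum_\kappa(\int_{A_k}h_\kappa)^2\leq\mu(A_k)/2$. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1K\sum_{\kappa=1}^KS_\kappa\leq\sum_{k=1}^N\sqrt{\frac{\mu(A_k)}{2K}}\leq\sqrt{\frac{N}{2K}}=\frac14 .
\]
Choose $\kappa$ with $S_\kappa\leq1/4$. Give each other player the single action $(0,\dots,0,\rho)$, where $\rho=\frac{n}{n-1}\cdot\frac\kappa{2K}\leq1$. In model (R), the last coordinate of $a_1^\sigma$ is then $\kappa/(2K)$. The same holds in model (C) when $m\geq2$, because player $1$ contributes nothing to that coordinate. Thus \eqref{cos} holds.
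\end{proof}

\section{Distributed implementation}\label{s6}

Theorem \ref{restricted}(b) shows that, in general, optimal cells cannot be chosen before the players communicate. In this section, we show that in Cournot-type games they can be chosen locally afterwards. The input is any approximate equilibrium, for example one obtained by a distributed algorithm on a fine uniform grid.

\begin{theorem}\label{local}
Consider model (R) under Assumptions \ref{a1} and \ref{a2}. Suppose that the types are independent and that $f_i(x,\tilde x,t)=\varphi_i(x,t)+\langle x,D_i\tilde x\rangle$, with $D_i\in\mathbb R^{m\times m}$. Let $\sigma$ be any profile and $N\geq1$. Each player has a strategy $\hat\sigma_i$ with at most $N$ values, depending only on $\sigma_i,f_i,X_i,p_i$ and on $n,N,L$, such that
\[
R(\hat\sigma)\leq R(\sigma)+CN^{-1/e_m}.
\]
\end{theorem}

\begin{proof}
Fix $i$, and put $u(x,t)=g_i(x,0,t)$ and $\nu_j=\mathbb E\,\sigma_j(\theta_j)$. Then
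\[
U_i(x,t;\sigma)=u(x,t)+\frac1n\Big\langle x,D_i\sum_{j\neq i}\nu_j\Big\rangle .
\]
If all players preserve their means, these functions do not change, and neither does the expected value of the linear term. It therefore suffices to find $\hat\sigma_i$ with mean $\nu_i$ and
\begin{equation}\label{goal}
\mathbb E\,u(\hat\sigma_i(\theta_i),\theta_i)\leq\mathbb E\,u(\sigma_i(\theta_i),\theta_i)+CN^{-1/e_m}.
\end{equation}
If $N<m+2$, the constant strategy $\nu_i$ will do. Otherwise put $N'=\lfloor N/(m+2)\rfloor$.

For each fixed $\lambda\in\mathbb R^m$, Lemma \ref{slice} holds for $u+\langle\lambda,\cdot\rangle$ with the same constants. Indeed, the size of the gradient was used only in Lemma \ref{net}, where it suffices to translate $[-1,2]^k$ by the free coordinates of $-\lambda/\Lambda$. Hence there is $\eta=CN^{-1/e_m}$ such that, for every $\lambda$, some set of $N'$ actions contains an $\eta$-minimizer of $u(\cdot,t)+\langle\lambda,\cdot\rangle$ on $X_i$ for each $t$.

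Partition $\Theta$ into cubes $Q$ of diameter at most $\eta$, with centers $t_Q$ and probabilities $\pi_Q$. Consider the compact set
\[
Z=\Big\{\sum_Q\pi_Q\sum_{k=1}^{N'}w_{Qk}\big(y_k,u(y_k,t_Q)\big):\ y\in X_i^{N'},\ w_Q\in\Delta_{N'}\Big\}\subseteq\mathbb R^{m+1},
\]
and put $v=\sum_Q\int_Qu(\sigma_i(t),t_Q)p_i(t)\,dt$. By the previous paragraph,
\begin{equation}\label{dual}
\min_{(\nu',v')\in Z}\big(\langle\lambda,\nu'\rangle+v'\big)\leq\langle\lambda,\nu_i\rangle+v+\eta\qquad\text{for all }\lambda .
\end{equation}
We claim that $\conv Z$ meets the ray $\{\nu_i\}\times(-\infty,v+\eta]$. Otherwise, strict separation gives $\lambda$ and $\alpha\geq0$ with
\[
\min_{(\nu',v')\in Z}\big(\langle\lambda,\nu'\rangle+\alpha v'\big)>\langle\lambda,\nu_i\rangle+\alpha(v+\eta).
\]
Since $Z$ is compact, this persists when $\alpha$ is slightly increased, so we may assume $\alpha>0$. Dividing by $\alpha$ contradicts \eqref{dual}.

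By Carath\'eodory's theorem, a point of the ray is a convex combination of $m+2$ points of $Z$. This combination uses at most $(m+2)N'\leq N$ actions and prescribes a probability distribution over them on each cube. Cut each cube into boxes with these conditional probabilities, and let $\hat\sigma_i$ play the corresponding actions. Its mean is $\nu_i$, and its expected cost, evaluated at the centers, is at most $v+\eta$. Replacing the centers by the true types changes each side by at most $L\eta$, which proves \eqref{goal}.
\end{proof}

\section{Conclusion}\label{s7}

In this paper, we determined the optimal worst-case accuracy of $N$-type discretizations for aggregative games with smooth convex costs and positive Lipschitz priors. For scalar types, the order $1/N$ stated in \cite{ZCQ} is optimal for interval cells. It is optimal for all cells when $m\geq2$ and only the cost is Lipschitz in the type. When the gradient is also Lipschitz in the type, game-dependent cells achieve $N^{-2^m/(2^m-1)}$, and no discretization does better in the worst case. These results count discrete types, and do not bound the time needed to find the cells or the number of intervals that make up a cell. Two questions remain open: how to compute optimal cells efficiently in general games, and which rates hold when the gradient has between one and two derivatives in the type.

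\begin{thebibliography}{99}
\bibitem{BYZ} D. Bergemann, E. Yeh and J. Zhang, Nonlinear pricing with finite information, \emph{Games and Economic Behavior} 130 (2021).
\bibitem{BFO} M. Bichler, M. Fichtl and M. Oberlechner, Computing Bayes Nash equilibrium strategies in auction games via simultaneous online dual averaging, arXiv:2208.02036.
\bibitem{BI} E. M. Bronshteyn and L. D. Ivanov, The approximation of convex sets by polyhedra, \emph{Siberian Mathematical Journal} 16 (1975).
\bibitem{Dudley} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{Journal of Approximation Theory} 10 (1974).
\bibitem{GJL} J. Giesen, M. Jaggi and S. Laue, Approximating parameterized convex optimization problems, \emph{European Symposium on Algorithms}, 2010.
\bibitem{GLMS} J. Giesen, J. M\"uller, S. Laue and S. Swiercy, Approximating concavely parameterized optimization problems, \emph{Advances in Neural Information Processing Systems}, 2012.
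\bibitem{GXZ} S. Guo, H. Xu and L. Zhang, Continuous behavioural function equilibria and approximation schemes in Bayesian games with non-finite type and action spaces, arXiv:1710.04968.
\bibitem{HZ} L. Huang and Q. Zhu, Convergence of Bayesian Nash equilibrium in infinite Bayesian games under discretization, arXiv:2102.12059.
\bibitem{KNS} J. Koshal, A. Nedi\'c and U. V. Shanbhag, Distributed algorithms for aggregative games on graphs, \emph{Operations Research} 64 (2016).
\bibitem{MW} P. R. Milgrom and R. J. Weber, Distributional strategies for games with incomplete information, \emph{Mathematics of Operations Research} 10 (1985).
\bibitem{NLFST} E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi, Safe grid search with optimal complexity, \emph{International Conference on Machine Learning}, 2019.
\bibitem{ZCH} H. Zhang, G. Chen and Y. Hong, Distributed algorithm for continuous-type Bayesian Nash equilibrium in subnetwork zero-sum games, arXiv:2209.06391.
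\bibitem{ZCQ} H. Zhang, G. Chen and H. Qin, Bayesian Nash equilibrium seeking for distributed incomplete-information aggregative games, arXiv:2301.04376.
\end{thebibliography}

\end{document}
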